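# How Much Non-Malleability Does a Credible Auction Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two-round Deferred Revelation Auction of Ferreira and Weinberg, which is credible for MHR buyers provided the auctioneer makes only "reasonable" use of a commitment scheme. Non-malleability is meant to enforce this restriction. We show that stand-alone non-malleability does not, and we quantify how much more is needed. Buyers are i.i.d. on a finite grid of values, and commitment schemes may use public random keys.

Call a scheme *$t$-non-malleable* if any $t$ commitments derived from a buyer's commitment are jointly independent of her bid. For every $t$, under standard discrete-logarithm assumptions, we construct such schemes for which no fine makes the auction credible in general. With $O(t^2)$ fake bids (for a fixed instance and accuracy), an efficient auctioneer opens every commitment and collects almost the entire value of each sale.

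Suppose next that a buyer can be shown at most $m$ commitments. For perfectly hiding schemes, one regular buyer, and fines at least the top value, we find the exact worst-case revenue. When the buyer is uniform on $\{1,2\}$, cheating gains $(1-t/m)/2$, so credibility requires $t=m$. For perfectly binding schemes, the gain on this buyer is exactly the error of the best degree-$t$ approximation to $\mathrm{OR}_m$, and the threshold falls to $\Theta(\sqrt m)$. The latter upper bound extends to many MHR buyers.

## 1 Introduction

We consider a seller who runs a single-item auction and may cheat in any way that no buyer can detect. Akbarpour and Li [AL20] call the auction *credible* if such cheating never pays, and show that a sealed-bid auction cannot be optimal, strategyproof and credible at once. Ferreira and Weinberg [FW20] get around this with cryptography. In their Deferred Revelation Auction (DRA), buyers commit to bids and later reveal them, and anyone who fails to reveal is fined. For MHR buyers, a fine equal to the reserve price suffices.

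Their theorem concerns *reasonable* deviations, in which the auctioneer only opens commitments to values that were explicitly placed in them. The passage from reasonable deviations to all polynomial-time deviations is informal. It rests on the assumption that the scheme is hiding, binding and non-malleable [FW20, Assumption 2.1]. Non-malleability says that a commitment to $b$ cannot be turned into a commitment to a related value.

This paper asks whether the theorem can be improved to cover all polynomial-time auctioneers under that assumption. It cannot. Non-malleability constrains one fake bid at a time, but the price is the *maximum* of many fake bids. Each of them can be independent of the buyer's bid while their maximum almost always equals it.

The natural repair is to protect $t$ commitments at a time, which raises the question of how large $t$ must be. Let $m$ bound the number of other commitments a buyer can be shown. Our results, for i.i.d. regular buyers with values in $\{1,\dots,H\}$, are as follows. The constructions assume hardness of discrete logarithms (perfectly hiding schemes) or DDH (perfectly binding schemes).

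- For every $t$, there are $t$-non-malleable schemes of both kinds under which the auctioneer collects a $1-\varepsilon$ fraction of the highest value above the reserve. This takes $O(n^2Ht^2/\varepsilon)$ fake bids with $n$ buyers. Nothing is ever concealed, so the size of the fine is irrelevant, and the deviation also works over a public broadcast channel (Theorem 4.1).
- For perfectly hiding schemes, the kind used in [FW20], a number of fake bids linear in $t$ already suffices over private channels. For one buyer and fines of at least $H$, we determine the worst-case revenue exactly, for every distribution and all $t\le m$ (Theorem 4.2).
- For perfectly binding schemes, MHR buyers, and fines of at least the reserve, the relative gain from cheating is at most $2n$ times the error of the best degree-$t$ approximation to $\mathrm{OR}_m$. The underlying bound is attained (Theorem 4.3).
- For perfectly hiding schemes with $t=m$, MHR buyers, and fines of at least the reserve, DRA is credible against all polynomial-time auctioneers, up to a negligible error (Proposition 4.4).

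Take the running example of [FW20], a single buyer uniform on $\{1,2\}$, with a fine of at least $2$. Honest revenue is $1$. The table gives the worst case over schemes (Corollary 4.5).

| Scheme | Gain from cheating | Least $t$ for gain at most $\varepsilon$, where $2^{-m}\le\varepsilon\le 1/3$ |
|---|---|---|
| Perfectly hiding | $(1-t/m)/2$ | $\lceil(1-2\varepsilon)m\rceil$ |
| Perfectly binding | best degree-$t$ error for $\mathrm{OR}_m$ | $\Theta\big(\sqrt{m\log(1/\varepsilon)}\big)$ |

None of this contradicts the theorems of [FW20] as stated, since our deviations are not reasonable. Our schemes are also built for the purpose, and we do not attack any scheme in use. The results identify which cryptographic hypothesis a proof of credibility has to use.

### 1.1 Brief Technical Overview

In our schemes, a commitment carries secret shares of the bid, each committed under another bidder's key. The auctioneer copies each share into a fake bid, and can open it once the real buyer opens hers. If any $t$ shares are independent of the bid, the scheme is $t$-non-malleable. To raise the price, we also need the largest share to equal the bid. Such shares exist when low-degree polynomials fail to approximate OR. Conversely, for perfectly binding schemes, an approximating polynomial shows that the largest fake bid is nearly independent of the real one.

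Perfectly hiding schemes behave differently. A commitment then determines no value, so non-malleability can only constrain what is eventually opened, and some shares may turn out to be impossible to open. We arrange for this to happen only when a fake bidder wins, in which case the seller owes nothing. The effect is that a fake bid above the buyer's value destroys the sale with probability $t/m$ instead of $1$. A rounding argument shows that no scheme gives the seller more.

### 1.2 Related Work

DRA has been extended to arbitrary distributions using more rounds [EFW22], to public broadcast [CFK24], and to matroids [GZ25]. Chitra, Ferreira and Kulkarni [CFK24] observe that a *malleable* scheme lets the auctioneer turn a bid $b$ into $b-1$. Both [CFK24] and [GZ25] therefore assume non-malleability, stated for one output commitment. (The version in [CFK24] also asks for independence from the sender's pad, and we make no claim about that variant.) Chung, Wu and Shi [CWS25] analyze efficient auctioneers in a different protocol, based on non-malleable timed commitments. Psomas et al. [PTWZ25] study when equilibria under ideal cryptography survive its implementation.

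Non-malleability was introduced by Dolev, Dwork and Naor [DDN03], with bidding as a motivation. The distinction between non-malleability with respect to opening and with respect to commitment is discussed in [DIO98, FF00]. Cryptographers have long distinguished one output commitment from many [PR05, LPV08], and separations among related notions appear in [BFMR18]. We claim no novelty for these qualitative distinctions. To our knowledge, their consequences for revenue have not been determined before.

We borrow two tools. Simulating with a trapdoor for one key while the adversary remains bound under the others is standard [DIO98, DG03]. Obtaining secret sharing from approximate degree is due to Bogdanov, Ishai, Viola and Williamson [BIVW16].

### 1.3 Roadmap

Section 2 gives the model, and Section 3 is a warmup. Section 4 defines our schemes and states the main results. Section 5 proves that the schemes are non-malleable, and Sections 6 through 8 prove the revenue bounds. Our commitments are tied to bidder indices, and Appendix A shows that the counterexample survives without them.

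## 2 Preliminaries

### 2.1 Auctions

There are $n$ real bidders, with values drawn independently from a known distribution $D$. It has rational probabilities $d(v)>0$ on $V:=\{1,\dots,H\}$, where $H\ge2$. Each participant has a distinct index in $[m+1]$, and the real bidders have indices $1,\dots,n$. Bidders do not know which other indices are in use. We write $r$ for the optimal reserve (Section 2.3).

**Definition 2.1 (Deferred Revelation Auction [FW20]).** Given a fine function $f\ge0$, $\mathrm{DRA}(f)$ runs as follows.

- *First round.* Bidder $i$ sends a commitment to a bid $b_i\in V$. The auctioneer sends her a list $L_i$ of the other bidders' commitments, with their indices.
- *Second round.* Bidder $i$ reveals her commitment. The auctioneer forwards the openings of the commitments in $L_i$. A commitment without a valid opening is *concealed*.
- *Resolution.* Ties favor lower indices, so the *effective bid* of $j$ against $i$ is $b_j+I(j<i)$. Let $\gamma_i$ be the maximum of $r$ and the effective bids revealed to $i$. She wins and pays $\gamma_i$ if $b_i\ge\gamma_i$. If hers is the best revealed bid, she collects $f(|L_i|+1)$ for each concealed commitment.

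Real bidders are truthful. A *deviation* is any strategy by which the auctioneer completes this exchange with each real bidder. He may invent bidders, show different lists to different bidders, and interleave the conversations. Fines received by real bidders count against his revenue.

A deviation is *safe* if every bidder's view has an innocent explanation [AL20]. Our upper bounds use only two consequences of safety: each list $L_i$ has distinct indices other than $i$, and at most one real bidder wins.

### 2.2 Computational Assumptions and Basic Cryptography

The parameters $n,m,t,H,D,f$ are fixed, with $1\le t\le m$, while the security parameter $\lambda$ grows. *Efficient* means non-uniform probabilistic polynomial time, and $\mathrm{negl}$ denotes a negligible function of $\lambda$. We use a group $G$ of prime order $q\ge 2^\lambda$ with generator $g$. DL and DDH denote the discrete logarithm and decisional Diffie–Hellman assumptions in $G$.

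A commitment scheme has public parameters and efficient functions $\mathrm{Commit}_j(b;\xi)$, where $j$ is the sender's index, $b\in V$, and $\xi$ is a uniformly random pad. To reveal a commitment is to send $(b,\xi)$. Including the index is the usual way to stop the auctioneer from echoing a bidder's commitment back to her.

A *hiding scheme* is perfectly hiding and computationally binding. A *binding scheme* is perfectly binding and computationally hiding. In a binding scheme, $\mathrm{val}_j(c)$ is the unique value to which $c$ can be opened under index $j$, or $\bot$ if there is none.

**Definition 2.2 (Mauling Experiment).** Fix an index $i$ and a bid $b$. An efficient adversary receives the public parameters and $c=\mathrm{Commit}_i(b;\xi)$. It outputs a set $J\subseteq[m+1]\setminus\{i\}$ with $|J|\le t$, and strings $(c_j)_{j\in J}$. It then receives $(b,\xi)$ and tries to reveal each $c_j$ under index $j$. Let $Y_j$ be the value revealed, or $\bot$ if it fails.

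**Definition 2.3 ($t$-Non-Malleable).** A scheme is *$t$-non-malleable* if the following holds for every adversary and every $i$.

- *Hiding schemes (with respect to opening).* For each $\lambda$ there is a random pair $(J^*,Z)$, with $Z\in V^{J^*}$, whose law does not depend on $b$. For each $b$ it can be coupled with the experiment so that, except with negligible probability, $J=J^*$ and $Y_j\in\{Z_j,\bot\}$ for all $j\in J$.
- *Binding schemes (with respect to commitment).* The adversary's view before it receives $(b,\xi)$, together with $(\mathrm{val}_j(c_j))_{j\in J}$, is computationally indistinguishable for any two bids $b$.

These are the two usual notions, for one incoming commitment and $t$ outgoing ones. In the first, $(J^*,Z)$ ranges over a fixed finite set. So a non-uniform simulator can sample it without seeing $c$, commit to $Z$ honestly, and choose what to open after learning $b$. The case $t=1$ is stand-alone non-malleability, the property described informally in [FW20].

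### 2.3 Virtual Values

The virtual value of $x\in V$ is $\varphi(x):=x-\Pr_{v\leftarrow D}[v>x]/d(x)$. We assume throughout that $D$ is *regular*, meaning that $\varphi$ is non-decreasing. It is *MHR* if $x-\varphi(x)$ is non-increasing. The reserve is $r:=\min\{x:\varphi(x)\ge0\}$. Telescoping gives $\sum_{x\ge p}d(x)\varphi(x)=p\Pr[v\ge p]$.

By Myerson's theorem [Mye81], honest execution of DRA earns the optimal revenue
$$\mathrm{Rev}:=\mathbb E\big[\max\{0,\varphi(v_1),\dots,\varphi(v_n)\}\big].$$
Let $v^*:=\max_i v_i$. No safe deviation can earn more than
$$\mathrm{Wel}:=\mathbb E[v^*\cdot I(v^*\ge r)].$$

### 2.4 Approximating OR

Two distributions on $\{0,1\}^s$ are *$t$-wise indistinguishable* if they have the same marginal on every set of at most $t$ coordinates. Define
$$\eta(s,t):=\max\Big(\Pr_{\nu_1}[\mathrm{OR}=1]-\Pr_{\nu_0}[\mathrm{OR}=1]\Big),$$
where the maximum is over all such pairs $(\nu_0,\nu_1)$. This is a linear program, so a rational optimal pair exists. We use three known facts.

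1. The least uniform error with which a polynomial of degree at most $t$ approximates OR on $\{0,1\}^s$ is $\eta(s,t)/2$. This is LP duality [BIVW16].
2. Suppose a univariate polynomial takes values in $[\ell_1,\ell_2]$ at $0,1,\dots,s$, and its derivative has magnitude at least $c$ somewhere in $[0,s]$. Then its degree is at least $\sqrt{cs/(c+\ell_2-\ell_1)}$ [NS94].
3. For $2^{-s}\le\varepsilon\le1/3$, the least degree that achieves error $\varepsilon$ for OR is $\Theta(\sqrt{s\log(1/\varepsilon)})$ [BCWZ99].

**Lemma 2.4.** $\eta(s,t)\ge1-2t^2/s$.

*Proof.* Write $\eta=\eta(s,t)$. Average an optimal approximating polynomial over inputs of each Hamming weight. This gives a univariate polynomial of degree at most $t$, with values in $[-\eta/2,\,1+\eta/2]$ at $0,\dots,s$. It rises by at least $1-\eta$ between $0$ and $1$. Fact 2 gives $t^2\ge(1-\eta)s/2$. ∎

## 3 Example: Two Fake Bids

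Consider one buyer with value $v$ uniform on $\{1,2\}$, so that $r=\mathrm{Rev}=1$. Let $h_1,h_2,h_3$ be public random elements of $G$. Indices 2 and 3 use Pedersen commitments $h_j^{b}g^{u}$. Index 1 draws $x_2$ uniformly from $\{1,2\}$, sets $x_3=x_2$ if $v=1$ and $x_3=3-x_2$ if $v=2$, and sends
$$\big(h_1^{v}g^{u_1},\ h_2^{x_2}g^{u_2},\ h_3^{x_3}g^{u_3}\big).$$
Each share $x_j$ alone is independent of $v$, and Lemma 5.1 will show that this scheme is 1-non-malleable.

The auctioneer submits the last two components as the commitments of bidders 2 and 3. He opens both after the buyer reveals. If $v=2$, the shares differ, so the buyer pays $2$. If $v=1$, the shares are equal, so she pays $1$ half of the time and otherwise loses. Revenue is $5/4$, and no fine is ever due.

## 4 Share-Carrying Commitments

We now generalize the example.

**Definition 4.1 (Share Rule).** A *share rule* of length $s$ gives, for each $b\in V$, a rational distribution $\mu_b$ on $(V\cup\{\bot\})^s$.

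- It is *$t$-private* if $\bot$ never occurs and the marginal on any $t$ coordinates does not depend on $b$.
- It is *$t$-explainable* if, for every set $K$ of at most $t$ coordinates, there is a random $z\in V^K$ with the following property. Its law does not depend on $b$, and for each $b$ it can be coupled with $x\leftarrow\mu_b$ so that $x_j\in\{z_j,\bot\}$ for all $j\in K$.

Every $t$-private rule is $t$-explainable. Given a rule, fix a finite set $\Omega$ and a map $X$ such that $X(b,\omega)$ has law $\mu_b$ for uniform $\omega\in\Omega$.

**Definition 4.2 (Share-Carrying Scheme).** Suppose $m+1\ge n(s+1)$. Fix disjoint blocks $S_1,\dots,S_n\subseteq\{n+1,\dots,m+1\}$ of size $s$, and identify each with the coordinates of the rule. The public parameters are independent uniform keys $h_1,\dots,h_{m+1}\in G$. For $x,u\in\mathbb Z_q$, define
$$B_j(x;u):=h_j^xg^u\quad\text{(Pedersen version)},\qquad B_j(x;u):=(g^u,\,g^xh_j^u)\quad\text{(ElGamal version)}.$$

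- For $j>n$, let $\mathrm{Commit}_j(b;u):=B_j(b;u)$.
- For $i\le n$, the pad consists of $u\in\mathbb Z_q$, $\omega\in\Omega$, and a pair $(u_j,w_j)\in\mathbb Z_q\times G$ for each $j\in S_i$. Let $x:=X(b,\omega)$. The commitment is $\big(B_i(b;u),(C_j)_{j\in S_i}\big)$, where $C_j:=B_j(x_j;u_j)$ if $x_j\ne\bot$, and $C_j:=w_j$ otherwise.

The ElGamal version is used only with rules in which $\bot$ never occurs.

**Definition 4.3 (Share Deviation).** For each real bidder $i$ and each $j\in S_i$, the auctioneer draws a uniform $u'_j$ and creates a fake bidder $j$ with commitment $C_j\cdot B_j(0;u'_j)$. After $i$ reveals, he opens this commitment as $(x_j,u_j+u'_j)$ if $x_j\neq\bot$, and conceals it otherwise. All real commitments and openings are forwarded to everyone.

In the *public* form of the deviation, every bidder is shown all blocks. In the *private* form, bidder $i$ is shown only $S_i$.

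**Observation 4.1.** Both forms are efficient and safe.

*Proof.* Fix the real bidders' values and pads. The new pads $u_j+u'_j$ are independent and uniform, and a concealed Pedersen commitment is a uniform group element. So each bidder's view is distributed as in an honest run in which each bidder $j$ shown to her has value $x_j$, and those with $x_j=\bot$ drop out. Every real bidder sees all real bids, so at most one wins. ∎

As always with safe deviations, the innocent explanation need not be a likely one. We can now state the main results.

**Theorem 4.1.** Fix $D,n,t$ and $\varepsilon\in(0,1)$. Let $s:=\lceil2nHt^2/\varepsilon\rceil$ and $m+1\ge n(s+1)$. Under DL there is a $t$-non-malleable hiding scheme, and under DDH a $t$-non-malleable binding scheme, with the following property. For every $f$, $\mathrm{DRA}(f)$ has a safe, efficient deviation that earns at least $(1-\varepsilon)\mathrm{Wel}$. It shows all bidders the same commitments and conceals none of them.

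For the MHR buyer of Section 3, $\mathrm{Wel}=\frac32\mathrm{Rev}$. For one buyer with $\Pr[v\ge x]=1/x$ on $V$, we have $\mathrm{Rev}=1$ and $\mathrm{Wel}\ge\ln H$. Both distributions are bounded, so a fine above $H$ deters every *reasonable* deviation [FW20, Observation 4.3].

The next theorem uses the following quantity. For $P\subseteq\{r+1,\dots,H\}$ and $v\ge r$, let $\pi_P(v)$ be the largest element of $P\cup\{r\}$ that is at most $v$. Let $\pi_P(v):=0$ for $v<r$. With the convention $0^0=1$, define
$$U_\rho(D):=\max_P\ \mathbb E_{v\leftarrow D}\Big[\pi_P(v)\cdot(1-\rho)^{|\{p\in P\,:\,p>v\}|}\Big].$$
For one buyer, this moves from $\mathrm{Wel}$ at $\rho=0$ to $\mathrm{Rev}$ at $\rho=1$.

**Theorem 4.2 (Hiding Schemes).**

(a) Let $n=1$ and $f\ge H$. Under any $t$-non-malleable hiding scheme, every safe, efficient deviation earns at most $U_{t/m}(D)+\mathrm{negl}$.

(b) Let $n=1$. Under DL, there are a $t$-non-malleable hiding scheme and a safe, efficient deviation that earns $U_{t/m}(D)$ for every $f$.

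(c) Let $n$ be arbitrary, with $s:=\lfloor(m+1)/n\rfloor-1\ge t$. Under DL, there are a $t$-non-malleable hiding scheme and a safe, efficient deviation that earns at least $(1-t/s)^H\,\mathrm{Wel}$ for every $f$.

**Theorem 4.3 (Binding Schemes).** Let $D$ be MHR and $f\ge r$. Under any $t$-non-malleable binding scheme, every safe, efficient deviation earns at most
$$\mathrm{Rev}+n\,\eta(m,t)\,\mathbb E_{v\leftarrow D}[(v-r)^+]+\mathrm{negl}\ \le\ \big(1+n\,\eta(m,t)\big)\mathrm{Rev}+\mathrm{negl}.$$
Under DDH, for all $t\le m$, the first bound is attained (up to the negligible term) when $n=1$ and $D$ is uniform on $\{1,2\}$.

**Proposition 4.4.** Let $D$ be MHR and $f\ge r$. Under any $m$-non-malleable hiding scheme, every safe, efficient deviation earns at most $\mathrm{Rev}+\mathrm{negl}$.

**Corollary 4.5.** Assume DDH. Let $n=1$, let $D$ be uniform on $\{1,2\}$, and let $f\ge2$. Up to negligible terms, the largest revenue over $t$-non-malleable schemes and safe, efficient deviations is $1+(1-t/m)/2$ for hiding schemes, and $1+\eta(m,t)/2$ for binding schemes.

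*Proof.* DDH implies DL. In Theorem 4.2 the best set is $P=\{2\}$, which gives $1+(1-\rho)/2$. In Theorem 4.3, $\mathbb E[(v-r)^+]=1/2$. ∎

Together with Facts 1 and 3, this gives the table in Section 1.

## 5 Share-Carrying Commitments are Non-Malleable

The adversary chooses $J$ after seeing the commitment. For the Pedersen version we handle this by postponing the choice of shares until $J$ is known.

**Lemma 5.1.** Under DL, the Pedersen version with a $t$-explainable rule is a $t$-non-malleable hiding scheme.

*Proof.* For every $b$ and $\omega$, the components of a commitment are independent uniform group elements, so hiding is perfect. Openings of one commitment under index $j$ to two different values give $h_j^xg^u=h_j^{x'}g^{u'}$ with $x\ne x'$. This reveals $\log_g h_j$, which proves binding.

Fix an adversary and an index $i$. If $i>n$, take $S_i=\emptyset$ and ignore the shares below. Because $c$ is independent of $(b,\omega)$, we may generate the experiment in this order.

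1. Draw the keys, a uniform $c$, and the adversary's coins. These determine $J$ and $(c_j)_{j\in J}$.
2. Draw $z$ as in Definition 4.1 for $K:=J\cap S_i$.
3. Given $b$, draw $x$ from its conditional law given $z$ under the coupling. Draw $\omega$ uniformly subject to $X(b,\omega)=x$. Draw the rest of the pad uniformly subject to producing $c$. Give $(b,\xi)$ to the adversary, and let $Y^b$ be the result.

Whatever $K$ is, $x$ has law $\mu_b$, so this is the true experiment. Let $\Sigma$ be the state after step 2. Its law does not depend on $b$.

**Claim 5.1.** Fix $j,b,b'$. Run step 3 twice, independently, from the same $\Sigma$, once with $b$ and once with $b'$. The probability that $j\in J$ and the two runs reveal $c_j$ as different values is negligible.

*Proof.* This event reveals $\log_g h_j$. So it suffices to simulate both runs efficiently when $h_j$ is a DL challenge.

Choose all other keys with known logarithms. Choose the components of $c$ under those keys with known logarithms too. We can then open each such component to any value, or declare it to be the raw element $w_\ell$ of the pad. If $j\notin S_i$, the key $h_j$ does not occur in $c$, and the simulation is complete.

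If $j\in S_i$, draw a uniform guess $y\in V$ and a uniform $u^*$, and set $C_j:=B_j(y;u^*)$. Continue after step 2 only if $j\in J$ and $z_j=y$. The guess is independent of $\Sigma$, so this loses a factor of $H$. In both runs we have $x_j\in\{y,\bot\}$. We complete the pad with $u_j=u^*$ in the first case, and with $w_j=C_j$ in the second. All remaining sampling is from fixed finite tables. ∎

For $j\in J$, let $Z_j$ be a value $y\in V$ that maximizes $M(y):=\max_b\Pr[Y^b_j=y\mid\Sigma]$. Then $(J,Z)$ is a function of $\Sigma$, so its law does not depend on $b$.

Let $\kappa(\Sigma)$ be the sum, over $b$ and $b'$, of the conditional probability of the event in Claim 5.1. For every $b$ and every value $y\ne Z_j$,
$$\Pr[Y^b_j=y\mid\Sigma]^2\le\Pr[Y^b_j=y\mid\Sigma]\cdot M(Z_j)\le\kappa(\Sigma).$$
By Jensen's inequality, $\Pr[j\in J,\ Y_j^b\notin\{Z_j,\bot\}]\le H\sqrt{\mathbb E[\kappa]}$, which is negligible. A union bound over $j$ finishes the proof. ∎

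**Lemma 5.2.** Under DDH, the ElGamal version with a $t$-private rule is a $t$-non-malleable binding scheme.

*Proof.* Each element of $G^2$ equals $B_j(x;u)$ for exactly one pair $(x,u)$, so binding is perfect. Also, $\log_g h_j$ lets us recover $g^x$. Hence $\mathrm{val}_j$ can be computed from the logarithm of $h_j$ and, when $j\le n$, the logarithms of the keys in $S_j$. We decrypt all components, check that the first is some $b\in V$, and check that the others lie in the support of $\mu_b$.

Fix $i,b,b'$, an adversary and a distinguisher. Again take $S_i=\emptyset$ if $i>n$. There are constantly many possible sets $J$. So it suffices to show, for each fixed $J_0$, that the probability of the event "$J=J_0$ and the distinguisher accepts" changes negligibly between $b$ and $b'$.

By privacy, we can couple $x\leftarrow\mu_b$ and $x'\leftarrow\mu_{b'}$ to agree on $J_0\cap S_i$. The two commitments then encrypt different plaintexts only under the keys indexed by $\{i\}\cup(S_i\setminus J_0)$. The blocks are disjoint, so none of these keys is needed to compute $\mathrm{val}_j$ for $j\in J_0$.

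A reduction can therefore generate all the other keys itself and evaluate the event. Semantic security of ElGamal, applied to one key at a time, gives the claim. Computational hiding is the case $J=\emptyset$. ∎

## 6 DRA is Not Credible under Bounded Non-Malleability

We need a private rule whose largest share is almost always the bid. We get one by sharing each comparison $p\le b$ separately.

**Definition 6.1 (OR Rule).** Let $(\nu_0,\nu_1)$ be a rational pair that attains $\eta(s,t)$. Given $b$, independently for each $p\in\{2,\dots,H\}$, draw $a^p\leftarrow\nu_1$ if $p\le b$, and $a^p\leftarrow\nu_0$ otherwise. Set $x_j:=\max(\{1\}\cup\{p:a^p_j=1\})$.

**Lemma 6.1.** The OR rule is $t$-private, and $\max_jx_j=b$ with probability at least $1-2Ht^2/s$.

*Proof.* On any $t$ coordinates, the vectors $a^p$ are independent and their laws do not depend on $b$. This gives privacy.

We have $\max_j x_j=b$ whenever $\mathrm{OR}(a^p)=I(p\le b)$ for all $p$. Each of these equalities fails with probability at most $1-\eta(s,t)$. Apply Lemma 2.4 and a union bound. ∎

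*Proof of Theorem 4.1.* Use the OR rule in either version of the scheme. Lemmas 5.1 and 5.2 give $t$-non-malleability. Run the public share deviation. No share is $\bot$, so nothing is concealed and revenue is never negative.

Fix the values. With probability at least $1-2nHt^2/s\ge1-\varepsilon$, the largest share in $S_i$ equals $v_i$ for every $i$. The highest fake bid is then $v^*$. Fake bidders have higher indices, so they lose ties. If $v^*\ge r$, the first real bidder with value $v^*$ wins and pays $v^*$. ∎

This deviation posts every fake commitment before any real bid is revealed, and it treats all bidders alike. It is therefore also available over a broadcast channel.

## 7 The Exact Worst Case for Hiding Schemes

### 7.1 Lower Bounds

An explainable rule may withhold shares. The following rule does so only when one remaining share beats the buyer.

**Definition 7.1 (Ladder Rule).** Fix $P\subseteq\{r+1,\dots,H\}$ and $s\ge t$, and let $\rho:=t/s$. Given $b$, each $p\in P$ with $p>b$ *fires* independently with probability $\rho$.

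- If none fires, give each $p\in P$ with $p\le b$ an independent uniform position $j_p\in[s]$. Set $x_j:=\max(\{1\}\cup\{p\in P:p\le b,\ j_p=j\})$.
- Otherwise, put the largest price $p^*$ that fired in one uniformly random position, and put $\bot$ in all the others.

**Lemma 7.1.** The ladder rule is $t$-explainable.

*Proof.* We may enlarge $K$ so that $|K|=t$. Draw independent uniform positions $j_p$ for all $p\in P$. For $j\in K$, set $z_j:=\max(\{1\}\cup\{p\in P:j_p=j\})$. This does not involve $b$.

Given $b$, declare that a price $p>b$ fires when $j_p\in K$. These events are independent, have probability $\rho$, and are independent of the positions of the prices $p\le b$. If none fires, build $x$ from those positions. It agrees with $z$ on $K$.

Otherwise, $p^*$ is the largest price positioned in $K$, so $z_{j_{p^*}}=p^*$. Given the set of prices that fired, $j_{p^*}$ is uniform on $K$. With probability $\rho$, put $p^*$ in position $j_{p^*}$. With the remaining probability, put it in a uniform position outside $K$. Each position is chosen with probability $1/s$, so $x$ has the correct law. In both cases, $x_j\in\{z_j,\bot\}$ for all $j\in K$. ∎

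*Proof of Theorem 4.2(b) and (c).* Use the Pedersen version with the ladder rule, which is $t$-non-malleable by Lemmas 5.1 and 7.1. Run the private share deviation.

If some price fires for bidder $i$, she sees a revealed bid above her own. She then loses and collects no fine. If none fires, nothing on her list is concealed. So no real bidder ever collects a fine.

When $v^*\ge r$ and nothing fires for the first bidder with value $v^*$, she wins and pays at least $\pi_P(v^*)$. If $n=1$, she pays exactly this. For (b), take $s=m$ and the set $P$ that attains $U_{t/m}(D)$. For (c), take $P=\{r+1,\dots,H\}$, so that $\pi_P(v^*)=v^*$. ∎

### 7.2 The Upper Bound

We apply non-malleability to a random set of $t$ indices. This yields one random price $T$, independent of the bid, which constrains the auctioneer at every bid simultaneously. We then round $T$ to a random ladder.

Let $n=1$ and $\rho:=t/m$, and fix a safe, efficient deviation. For $p\in\{r,\dots,H\}$, let $a_b(p)$ be the probability, given $v_1=b$, that nothing is concealed and $\gamma_1=p$. A sale with a concealed commitment earns at most $H-f\le0$. So revenue is at most $\sum_b d(b)\sum_{p\le b}p\,a_b(p)$.

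**Lemma 7.2.** There is a random variable $T\in\{r,\dots,H\}$ such that, for all $b$ and $p$,
$$\rho\,a_b(p)\le\Pr[T=p]+\mathrm{negl},\qquad\sum_{p\le b}a_b(p)\le\Pr[T\le b]+\mathrm{negl}.$$

*Proof.* For each set $K$ of $t$ indices other than $1$, consider the adversary that runs the deviation and outputs only the commitments with indices in $K$. Let $Z^K$ be the vector given by Definition 2.3. Draw $K$ uniformly, and let $T$ be the maximum of $r$ and the entries of $Z^K$. The law of $T$ does not depend on $b$.

Suppose that nothing is concealed, that $\gamma_1=p$, and that the coupling succeeds. Then $Z^K$ consists of the revealed bids with indices in $K$, so $T\le p$. This gives the second inequality.

Moreover, $T=p$ if $p=r$, or if $K$ contains the first index revealed as $p$. The set $K$ is independent of the execution, and contains any given index with probability $\rho$. This gives the first inequality. ∎

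*Proof of Theorem 4.2(a).* Lower each $a_b(p)$ by a negligible amount, stopping at zero, so that Lemma 7.2 holds without its error terms. Let $\Pi_b:=\Pr[T\le b]$, and let $Q(y):=\min\{p:\Pr[T\le p]\ge y\}$ for $y\in(0,1]$. Note that $Q(y)\le b$ exactly when $y\le\Pi_b$.

The measure $\rho a_b$ on $\{r,\dots,b\}$ is bounded pointwise by the law of $T$, and has total mass at most $\rho\Pi_b$. Its first moment is largest when it occupies the highest available quantiles. Therefore
$$\sum_{p\le b}p\,a_b(p)\le\frac1\rho\int_{(1-\rho)\Pi_b}^{\Pi_b}Q(y)\,dy.\tag{1}$$
If $\rho=1$, the right side is $\mathbb E[T\cdot I(T\le b)]$. Averaging over $b$ gives the revenue of a random posted price, which is at most $\mathrm{Rev}\le U_1(D)$.

Now let $\rho<1$. Draw $y_0$ uniformly from $(1-\rho,1]$, and define
$$y_k:=(1-\rho)^ky_0,\qquad P:=\{Q(y_k):k\ge0\}\setminus\{r\}.$$
The point $y_k$ has density $1/(\rho(1-\rho)^k)$ on the interval $((1-\rho)^{k+1},(1-\rho)^k]$, and these intervals partition $(0,1]$. So the right side of (1) equals
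$$\mathbb E\Big[\sum_{k\ge0}(1-\rho)^k\,Q(y_k)\cdot I\big((1-\rho)\Pi_b<y_k\le\Pi_b\big)\Big].$$
If $\Pi_b=0$, this is zero. Otherwise exactly one indicator equals $1$, namely the one for the first $k$ with $y_k\le\Pi_b$.

For that $k$, we have $Q(y_k)=\pi_P(b)$. Every element of $P$ above $b$ is among $Q(y_0),\dots,Q(y_{k-1})$, so there are at most $k$ of them. Hence
$$\sum_{p\le b}p\,a_b(p)\le\mathbb E_P\Big[\pi_P(b)\,(1-\rho)^{|\{p\in P\,:\,p>b\}|}\Big].$$
The law of $P$ does not depend on $b$. Averaging over $b\leftarrow D$ gives at most $U_\rho(D)$. ∎

## 8 When DRA is Credible against Efficient Auctioneers

The proof in [FW20] uses that the highest commitment shown to a bidder is independent of her value. We first give a version of that argument which tolerates approximate independence.

**Lemma 8.1.** Let $D$ be MHR and $f\ge r$, and fix a safe deviation. For each real bidder $i$, suppose there is a random variable $\beta_i\in\{r,\dots,H+1\}$ with these properties.

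1. Except with negligible probability, $\gamma_i\le\beta_i$, with equality if nothing in $L_i$ is concealed.
2. For all $b,b'\in V$ and $x\in\{r,\dots,H\}$, we have $\Pr[\beta_i\le x\mid v_i=b]-\Pr[\beta_i\le x\mid v_i=b']\le\delta$.

Then revenue is at most $\mathrm{Rev}+n\delta\,\mathbb E[(v-r)^+]+\mathrm{negl}$. Moreover, $\mathbb E[(v-r)^+]\le\mathrm{Rev}$.

*Proof.* For $v\ge r$, the MHR condition gives $v-\varphi(v)\le r-\varphi(r)\le r$. Let $R_i$ be bidder $i$'s payment net of fines, and let $X_i$ indicate that she wins. Outside the negligible event, we claim that
$$R_i-\varphi(v_i)X_i\le(\beta_i-\varphi(v_i))\cdot I(\beta_i\le v_i).\tag{2}$$
There are three cases.

- If $\beta_i\le v_i$, she wins and pays at most $\beta_i$.
- If $\beta_i>v_i$ and she wins, then $v_i\ge r$ and something was concealed. So $R_i\le v_i-r\le\varphi(v_i)$.
- If she loses, then $R_i\le0$.

Write $F_v(x):=\Pr[\beta_i\le x\mid v_i=v]$. When $v_i=v\ge r$, the right side of (2) equals
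$$(v-\varphi(v))\,I(\beta_i\le v)-\sum_{x=r}^{v-1}I(\beta_i\le x),$$
and when $v<r$ it is zero. Since $d(x)(x-\varphi(x))=\sum_{v>x}d(v)$, its expectation is
$$\sum_{x\ge r}\sum_{v>x}d(v)\big(F_x(x)-F_v(x)\big)\le\delta\,\mathbb E[(v-r)^+].$$
Now sum (2) over $i$. At most one real bidder wins, so $\mathbb E[\sum_i\varphi(v_i)X_i]\le\mathrm{Rev}$. All payments are bounded, so the negligible event contributes a negligible amount.

Finally, $\mathbb E[(v-r)^+]=\sum_{x\ge r}d(x)(x-\varphi(x))\le r\Pr[v\ge r]\le\mathrm{Rev}$. ∎

*Proof of Proposition 4.4.* Fix $i$. Consider the adversary that simulates the auctioneer and all other real bidders, uses the challenge commitment for bidder $i$, and outputs all of $L_i$. It then continues the simulation with $i$'s opening and outputs the openings sent to her.

Take $(J^*,Z)$ from Definition 2.3. Let $\beta_i$ be the maximum of $r$ and the effective bids in $Z$. The coupling gives the first property in Lemma 8.1, and the second holds with $\delta=0$. ∎

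*Proof of Theorem 4.3.* Let $\beta_i$ be the maximum of $r$ and the effective bids of those commitments in $L_i$ whose value is not $\bot$. Perfect binding gives the first property in Lemma 8.1.

Fix $x\ge r$. For each of the $m$ indices $j\ne i$, let $W_j$ indicate that $L_i$ contains a commitment with index $j$ whose value is not $\bot$ and whose effective bid exceeds $x$. Then $\beta_i>x$ exactly when $\mathrm{OR}(W)=1$.

For a set $K$ of at most $t$ indices, consider the adversary that simulates the auction until $L_i$ is sent, and outputs the entries with indices in $K$. The product $\prod_{j\in K}W_j$ is an efficient function of its output and the committed values. By non-malleability, the expectation of this product changes negligibly with $v_i$. The same is then true of every fixed polynomial in $W$ of degree at most $t$.

By Fact 1, one such polynomial is within $\eta(m,t)/2$ of OR everywhere. So the second property holds with $\delta=\eta(m,t)+\mathrm{negl}$, and Lemma 8.1 gives both bounds.

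For tightness, let $n=1$ and let $D$ be uniform on $\{1,2\}$. Use the ElGamal version with the OR rule of length $m$. The share deviation earns
$$\tfrac12\Pr_{\nu_0}[\mathrm{OR}=0]+\tfrac12\big(1+\Pr_{\nu_1}[\mathrm{OR}=1]\big)=1+\tfrac12\,\eta(m,t),$$
which matches the first bound. ∎

## A Commitments without Indices

The assumption in [FW20] concerns a single function $\mathrm{Commit}(b;\xi)$. For such a scheme, the adversary in Definition 2.2 outputs a list of at most $t$ strings, each different from $c$. Positions in the list play the role of $J$. In the auction, indices now serve only to break ties.

**Theorem A.1.** Under DL, the statement of Theorem 4.1 for hiding schemes holds for a scheme without indices, up to a negligible loss in revenue.

*Proof.* We use a collision-resistant hash function into $\mathbb Z_q$ and a strongly unforgeable one-time signature scheme. Both exist under DL. The public parameters are the hash key and uniform elements $h,h',h_1,\dots,h_s\in G$. Shares follow the OR rule. The pad includes a uniform $a\in\mathbb Z_q$, which selects one of two forms.

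- If $a\in\{1,\dots,s\}$, the commitment is *short*, and equals $(a,h_a^bg^u)$.
- Otherwise it is *long*. Generate a signing key and a verification key $vk$ from the pad, and let $\tau$ be the hash of $vk$. Let $C_0:=(hh'^{\tau})^bg^u$, and let $C_j:=h_j^{x_j}g^{u_j}$ for $j\in[s]$, where $x=X(b,\omega)$. Output $vk$, the tuple $(C_0,\dots,C_s)$, and a signature on this tuple.

*Hiding and binding.* The $C_j$ and the group element in a short commitment are uniform, so hiding is perfect. Openings to two different values reveal the logarithm of some $h_a$, or of $hh'^\tau$. In the latter case, a reduction that knows $\log_g h'$ obtains $\log_g h$. So the scheme is computationally binding.

*The deviation.* Except with negligible probability, all real commitments are long. From each one, the auctioneer forms the $s$ short commitments $(j,C_jg^{u'_j})$. He lists them under fresh indices above $n$, and later opens them to the shares. Truthful bidders produce short commitments with positive probability, so this is safe. The revenue calculation of Section 6 is unchanged.

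*Non-malleability.* We may condition on $c$ being long. Follow the proof of Lemma 5.1, with two changes. Include the coins for key generation and signing in step 1. Let $K$ be the set of labels in $[s]$ of the short strings that the adversary outputs. It remains to prove Claim 5.1 for each output string.

If the string is short with label $j$, use the same reduction, choosing $h$ and $h'$ with known logarithms.

Suppose instead that it is long and can be opened, with verification key $vk'$ and hash $\tau'$. It then contains a valid signature. If $vk'=vk$, it is a forgery, because it differs from $c$ and was produced before the pad was revealed. If $vk'\ne vk$ but $\tau'=\tau$, it gives a hash collision. Both events have negligible probability.

For the remaining case $\tau'\ne\tau$, the reduction draws $vk$ first. It lets $h'$ be the DL challenge and sets $h:=g^{e}h'^{-\tau}$ for a uniform $e$. It chooses $h_1,\dots,h_s$ with known logarithms. Since $hh'^\tau=g^e$, it can open every component of $c$ to any value, and so can simulate both runs. Two different openings of the adversary's string reveal the logarithm of $hh'^{\tau'}=g^eh'^{\,\tau'-\tau}$, and hence that of $h'$.

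The rest of the proof of Lemma 5.1 applies unchanged. ∎
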